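\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{{\bar\lambda}}

\title{An Elementary Analysis of Instrumental Transfer Learning\\ for Solution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
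\maketitle

\begin{abstract}
When a physical system has been observed only a few times, data from systems with similar governing equations can help to estimate its solution operator. Li, Li and Tan proposed a three-stage instrumental estimator for this purpose and proved a non-asymptotic prediction bound. Their proof combines generic chaining with perturbation bounds for operator square roots, inverse Gram matrices and orthogonal projections. We give a proof that uses none of these tools. Its only imported result is Bernstein's inequality in a Hilbert space. Empirical quadratic forms are controlled by evaluating them at a single Gaussian vector, and the three stages are then analyzed through their first-order conditions. We obtain the same bound at the same confidence level, under fewer assumptions and a weaker sample-size condition. The rates for the one-step and recalibrated estimators follow.
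\end{abstract}

\section{Introduction}\label{sec:introduction}

The solution operator of a differential equation sends a forcing to the state that it produces. An estimate of this operator can stand in for experiments or numerical solvers \citep{kovachki2023}, with an accuracy that depends on the number of observed forcing--state pairs \citep{dehoop2023}. If the \emph{target} system has few such pairs, it is natural to borrow from related \emph{source} systems.

\citet{llt2026} showed how to do so when each source equation differs from the target equation by a few terms from a known dictionary. They fit a ridge pilot to the target data, calibrate each source by a Lasso, and refit on all data after projecting the calibration directions out of the source moments. Their main result, Theorem~2, is a non-asymptotic prediction bound in which the pilot error and the calibration error enter only through their product. With $n_0$ target observations, $N$ observations in total, spectral exponent $\beta$ and confidence parameter $t$, it yields the rate
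\begin{equation}\label{eq:headline}
\Bigl(\frac tN\Bigr)^{\frac{2\beta}{2\beta+1}}+\Bigl(\frac t{n_0}\Bigr)^{\frac{4\beta}{2\beta+1}}.
\end{equation}

The product comes from one line of algebra. Most of the original proof is spent on showing that the random objects in the estimator stay close to their population versions. These objects are the covariances, the whitening operators, the inverse Gram matrices and the projections, and each is treated with its own machinery. This paper aims to prove the theorem without that machinery.

\subsection{Our contributions}

Theorem~\ref{thm:main} below contains Theorem~2 of \citet{llt2026}. Its proof uses no result of their paper.

\begin{itemize}
\item \emph{Covariance concentration from one Gaussian vector.}
If a quadratic form has a large eigenvalue, a suitably scaled Gaussian vector detects this with a probability that is at worst exponentially small in the effective dimension. Bernstein's inequality makes detection at any fixed vector less likely still. Fubini's theorem then gives a dimension-free bound (Lemma~\ref{lem:quadratic}). It serves for both target and sources, and it replaces all uses of chaining.

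\item \emph{No perturbation theory for square roots, inverse Gram matrices or projections.}
Empirical whitening only changes the inner product on the moment space slightly. The error in the Gram matrix is absorbed into the noise of the Lasso. A projected moment is a least-squares residual, so we can insert its coefficients into the population least-squares problem and never compare the two projections.

\item \emph{A weaker sample-size condition.}
The original condition adds up the squared pilot error over the sources, which limits their number however large their samples are. In our argument these errors are averaged, and this restriction disappears. The same lemmas also give the rate \eqref{eq:headline} and its improvement by recalibration.
\end{itemize}

\subsection{Related work}

\paragraph{Operator transfer and orthogonal estimation.}
The model, the estimator, the form of the bounds and the cancellation behind the product term are all due to \citet{llt2026}. Theirs is the only earlier proof of which we are aware. As they note, the cancellation is a form of the orthogonality principle of \citet{chernozhukov2018}. Ridge analysis in terms of the effective dimension is standard \citep{caponnetto2007}, as is the identification of a projected residual with a minimum over nuisance coefficients \citep{golub1973}. We use that identification where the original proof uses a theorem on gaps between subspaces \citep{kato1995}.

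\paragraph{Dimension-free covariance bounds.}
The original proof invokes the covariance inequality of \citet{koltchinskii2017}, Talagrand's majorizing measure theorem, and the chaining bound of \citet{dirksen2015}. Chaining is known to be avoidable for such inequalities. Building on the PAC-Bayesian arguments of \citet{oliveira2016} and \citet{catoni2017}, \citet[Theorem~1]{zhivotovskiy2024} proved what is essentially Lemma~\ref{lem:quadratic}, for samples larger than the effective rank. We therefore claim no novelty for the statement of that lemma. Our proof takes from his the idea of a Gaussian scaled by the effective rank and truncated through Markov's inequality. Detecting an extreme eigenvector by a random vector is also an old device in numerical linear algebra \citep{dixon1983}. Combining the two removes the need for the variational formula, posterior distributions and relative entropy.

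\paragraph{Support recovery.}
Under the irrepresentable condition \citep{zhao2006}, the usual route to support recovery is the primal--dual witness method of \citet{wainwright2009}. Both the original proof and ours take this route. We keep the population matrix in the optimality equations and regard all remainders as noise, as \citet{ravikumar2011} and \citet{lee2015} do for nonquadratic losses. The irrepresentable condition then need not be transferred to the empirical Gram matrix.

\subsection{Organization and notation}

\paragraph{Organization.}
Section~\ref{sec:method} recalls the setting, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} compares the two proofs. The appendices contain the complete argument.

\paragraph{Notation.}
All Hilbert spaces are real and separable. We regard $V\otimes W$ as the space of Hilbert--Schmidt operators from $W$ to $V$, with $(v\otimes w)w'=\inprod{w}{w'}_Wv$. Its norm and inner product carry no subscript. For $\Omega\succeq0$ put $\norm{x}_\Omega^2=\inprod{\Omega x}{x}$, and for an orthogonal projection $\Pi$ put $\Pi_\perp=I-\Pi$. The vectors in $\R^p$ supported in $S$ form the subspace $\R^S$. For $u\in\R^p$ and a family $g=(g_l)_{l\le p}$, we write $u\cdot g=\sum_lu_lg_l$. The matrix norm $\norm{\cdot}_\infty$ is the largest absolute row sum, and maxima over empty sets are zero. Finally, $\norm{X}_{\psi_2}=\inf\{b>0:\E\exp(X^2/b^2)\le2\}$.

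\section{Model and methodology}\label{sec:method}

Everything in this section is taken from \citet[Section~2]{llt2026}. The instrument regularization $\eta\in(0,1]$ is fixed, and we omit it from the names of the moment maps.

\subsection{Functional operator model}

Let $V$ and $W$ be Hilbert spaces and let $V_0\subset V$ be a dense subspace. Task $j\in\{0,\dots,m\}$ is governed by a closed linear bijection $L^{(j)}:V_0\to W$, whose inverse $A^{(j)}:W\to V$ is therefore bounded. Task $0$ is the target. The sources satisfy
\[
L^{(j)}=L^{(0)}+\theta^{(j)}\cdot D,\qquad 1\le j\le m,
\]
where $D_1,\dots,D_p$ are known closed operators from $V$ to $W$, their domains contain $V_0$, and each $D_lA^{(j)}$ is bounded. The unknown vector $\theta^{(j)}\in\R^p$ has support $S_j$ of size $s_j$.

The tasks are independent, and task $j$ supplies $n_j$ independent copies $(U_i^{(j)},F_i^{(j)})$ of a pair with
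\begin{equation}\label{eq:model}
U^{(j)}=A^{(j)}F^{(j)}+\varepsilon^{(j)},\qquad
\E\{\varepsilon^{(j)}\mid F^{(j)}\}=0,\qquad
\E\{D_l\varepsilon^{(j)}\mid F^{(j)}\}=0\quad(1\le l\le p).
\end{equation}
Here $\varepsilon^{(j)}\in V_0$, and $F^{(j)}$ is centered and square integrable. We set $N=\sum_{j=0}^mn_j$ and $w_j=n_j/N$. The operator $A^{(0)}$ lies in a Hilbert space $H$ of bounded linear operators from $W$ to $V$. The evaluations $T\mapsto Tw$ are continuous on $H$, and the maps $T\mapsto TD_lA^{(j)}$ are bounded from $H$ to $H$.

\subsection{Transfer estimator via instrumental moments}

Applying $A^{(0)}$ to $F^{(j)}=\{L^{(0)}+\theta^{(j)}\cdot D\}\{U^{(j)}-\varepsilon^{(j)}\}$ gives
\begin{equation}\label{eq:resolvent}
U^{(j)}-A^{(0)}\{F^{(j)}-\theta^{(j)}\cdot DU^{(j)}\}=\{I+A^{(0)}\theta^{(j)}\cdot D\}\varepsilon^{(j)}.
\end{equation}
By \eqref{eq:model}, the right side has conditional mean zero given $F^{(j)}$. Let $\Sigma^{(j)}=\E\{F^{(j)}\otimes F^{(j)}\}$ and $\widehat\Sigma^{(j)}=n_j^{-1}\sum_iF_i^{(j)}\otimes F_i^{(j)}$. The population and empirical instruments are
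\[
Z^{(j)}=\{\Sigma^{(j)}+\eta I\}^{-1/2}F^{(j)},\qquad
\widehat Z_i^{(j)}=\{\widehat\Sigma^{(j)}+\eta I\}^{-1/2}F_i^{(j)}.
\]
For $A,T\in H$ and $\vartheta\in\R^p$, define
\begin{gather*}
\widehat O^{(j)}T=\frac1{n_j}\sum_iTF_i^{(j)}\otimes\widehat Z_i^{(j)},\qquad
\widehat\Phi_l^{(j)}T=\frac1{n_j}\sum_iTD_lU_i^{(j)}\otimes\widehat Z_i^{(j)},\\
\widehat M^{(j)}(A,\vartheta)=\frac1{n_j}\sum_iU_i^{(j)}\otimes\widehat Z_i^{(j)}-\{\widehat O^{(j)}-\vartheta\cdot\widehat\Phi^{(j)}\}A.
\end{gather*}
Write $\mathcal L(A)=n_0^{-1}\sum_i\norm{U_i^{(0)}-AF_i^{(0)}}_V^2$ for the target loss. The three stages are
\begin{align}
\widetilde A&=\argmin_{A\in H}\bigl\{\mathcal L(A)+\lambda_0\norm A_H^2\bigr\},\notag\\
\widetilde\theta^{(j)}&\in\argmin_{\vartheta\in\R^p}\bigl\{\norm{\widehat M^{(j)}(\widetilde A,\vartheta)}^2+\lambda_j\norm\vartheta_{\ell^1}\bigr\},\qquad1\le j\le m,\notag\\
\widehat A&=\argmin_{A\in H}\Bigl\{w_0\mathcal L(A)+\sum_{j=1}^mw_j\norm{\widetilde\Pi_\perp^{(j)}\widehat M^{(j)}(A,\widetilde\theta^{(j)})}^2+\bl\norm A_H^2\Bigr\},\label{eq:refit}
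\end{align}
where $\widetilde\Pi^{(j)}$ projects orthogonally onto the span of $\widehat\Phi_l^{(j)}\widetilde A$, $l\in\supp(\widetilde\theta^{(j)})$. The objective in \eqref{eq:refit} is the original one multiplied by $w_0$, so the original penalty is $\lambda=\bl/w_0$.

\subsection{Recalibrated improvement}\label{sec:recalibration}

Put $\widehat S_j=\supp(\widetilde\theta^{(j)})$ and $\widehat A^{[1]}=\widehat A$. Given $\widehat A^{[k]}$, let $\widehat\theta^{(j)[k]}$ minimize $\norm{\widehat M^{(j)}(\widehat A^{[k]},\vartheta)}^2$ over $\vartheta\in\R^{\widehat S_j}$. The next iterate $\widehat A^{[k+1]}$ solves \eqref{eq:refit} with these coefficients and with the projections onto the spans of $\widehat\Phi_l^{(j)}\widehat A^{[k]}$, $l\in\widehat S_j$.

\section{Theoretical results}\label{sec:theory}

Section~\ref{sec:assumptions} collects the assumptions. Section~\ref{sec:upper} states the main bound and checks that it contains the original theorem. Section~\ref{sec:iteration} treats recalibration.

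\subsection{Assumptions}\label{sec:assumptions}

Define the operator $\Gamma=\Gamma^{(0)}$ on $H$ by $\inprod{\Gamma T_1}{T_2}_H=\E\inprod{T_1F^{(0)}}{T_2F^{(0)}}_V$. For $a>0$, set
\[
\norm T_a^2=\norm T_\Gamma^2+a\norm T_H^2,\qquad \mathcal N(a)=\tr\{\Gamma(\Gamma+aI)^{-1}\}.
\]
The population moment maps are $O^{(j)}T=\E\{TF^{(j)}\otimes Z^{(j)}\}$ and $\Phi_l^{(j)}T=\E\{TD_lU^{(j)}\otimes Z^{(j)}\}$. Let $G_j$ be the Gram matrix of the vectors $g_l^{(j)}=\Phi_l^{(j)}A^{(0)}$, $1\le l\le p$, and let $\Pi^{(j)}$ project orthogonally onto the span of those with $l\in S_j$. Put
\[
\Psi^{(j)}=\Pi_\perp^{(j)}\{O^{(j)}-\theta^{(j)}\cdot\Phi^{(j)}\}.
\]
The following conditions are imposed for all $1\le j\le m$ and $T\in H$, with one constant $K\ge1$.

\begin{assumption}[Moment-map compatibility]\label{asm:maps}
$\max_l\norm{\Phi_l^{(j)}T}\le K\norm T_\Gamma$. In addition, $\norm{A^{(0)}}_H\le K$ and $\norm{\theta^{(j)}}_{\ell^1}\le K$.
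\end{assumption}

\begin{assumption}[Sparse calibration geometry]\label{asm:sparse}
For some $\kappa_j,\alpha_j,\tau_j\ge1/K$ with $\alpha_j\le1$,
\[
G_j[S_j,S_j]\succeq\kappa_j^2I,\qquad
\norm{G_j[S_j^\complement,S_j]\,G_j[S_j,S_j]^{-1}}_\infty\le1-\alpha_j,\qquad
|\theta_l^{(j)}|\ge\tau_j\quad(l\in S_j).
\]
These conditions are void when $S_j=\varnothing$.
\end{assumption}

\begin{assumption}[Source richness]\label{asm:rich}
The operator $\Gamma$ has finite trace, $\norm\Gamma_\op\le K$, and
\begin{gather*}
\E\norm{TF^{(j)}}_V^2\le K\norm T_\Gamma^2,\qquad
\tr[\Sigma^{(j)}\{\Sigma^{(j)}+\eta I\}^{-1}]\le K\mathcal N(\eta),\\
\sum_{j=1}^mw_j\{\Psi^{(j)}\}^*\Psi^{(j)}\succeq\frac{1-w_0}K\,\Gamma^2(\Gamma+\eta I)^{-1}.
\end{gather*}
\end{assumption}

Call a nonnegative random variable $X$ \emph{$(v,b)$-Bernstein} if $\E X^k\le k!\,v^2b^{k-2}/2$ for all integers $k\ge2$.

\begin{assumption}[Tail conditions]\label{asm:tails}
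We have $\bigl\lVert\norm{TF^{(0)}}_V\bigr\rVert_{\psi_2}\le K\norm T_\Gamma$, and $\norm{\inprod{F^{(j)}}w_W}_{\psi_2}\le K\norm w_{\Sigma^{(j)}}$ for $w\in W$. For $0<a\le1$:
\begin{enumerate}[label=(\alph*)]
\item $\sup_{\norm T_a\le1}|\inprod{\varepsilon^{(0)}}{TF^{(0)}}_V|$ is $(K\mathcal N(a)^{1/2},Ka^{-1/2})$-Bernstein;
\item $\norm{\{I+A^{(0)}\theta^{(j)}\cdot D\}\varepsilon^{(j)}\otimes Z^{(j)}}$ is $(K\mathcal N(\eta)^{1/2},K\eta^{-1/2})$-Bernstein;
\item for each $Y\in\{F^{(j)},D_1U^{(j)},\dots,D_pU^{(j)}\}$, the Hilbert--Schmidt norm of
\[
\bigl[T\mapsto TY\otimes Z^{(j)}-\E\{TY\otimes Z^{(j)}\}\bigr](\Gamma+aI)^{-1/2}
\]
is $(K\{\mathcal N(\eta)\mathcal N(a)\}^{1/2},K(\eta a)^{-1/2})$-Bernstein.
\end{enumerate}
\end{assumption}

Each condition is part of Assumptions~1--4 of \citet{llt2026} or of the uniform bounds in their Section~3.2. We have merged the constants into $K$ and multiplied the richness inequality by $w_0$. We have dropped their Assumption~1(a), their lower bound on $\E\norm{TF^{(j)}}_V^2$, their upper bound on the source curvature, and the eigenvalue decay.

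From now on, $c$ and $C$ denote positive constants that depend only on $K$, unless stated otherwise. Since $O^{(j)}T=T\Sigma^{(j)}\{\Sigma^{(j)}+\eta I\}^{-1/2}$, we have $\norm{O^{(j)}T}^2\le\norm{T\{\Sigma^{(j)}\}^{1/2}}^2=\E\norm{TF^{(j)}}_V^2$. Also $s_j\tau_j\le\norm{\theta^{(j)}}_{\ell^1}$. The assumptions therefore give, for $0<a\le1$,
\begin{equation}\label{eq:population}
\norm{O^{(j)}T}+\max_l\norm{\Phi_l^{(j)}T}\le C\norm T_\Gamma,\qquad
\norm{A^{(0)}}_a+\max_l\norm{g_l^{(j)}}+s_j\le C.
\end{equation}

\subsection{Non-asymptotic upper bounds}\label{sec:upper}

Fix $t\ge1$. We keep the radii of \citet{llt2026},
\begin{gather*}
r_\Sigma^{(j)}(a)=\Bigl\{\frac{\mathcal N(a)+t}{n_j}\Bigr\}^{1/2}+\frac{\mathcal N(a)+t}{n_j},\qquad
r_M^{(j)}(a)=\Bigl\{\frac{t\mathcal N(a)}{n_j}\Bigr\}^{1/2}+\frac t{n_ja^{1/2}},\\
r_\op^{(j)}(\eta,a)=r_\Sigma^{(j)}(\eta)+\Bigl\{\frac{(t+\log p)\mathcal N(\eta)\mathcal N(a)}{n_j}\Bigr\}^{1/2}+\frac{t+\log p}{n_j(\eta a)^{1/2}},
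\end{gather*}
and their error levels
\[
e_0=r_M^{(0)}(\lambda_0)+\lambda_0^{1/2}\norm{A^{(0)}}_H,\qquad
q_j=\frac{s_j\lambda_j}{\kappa_j^2},\qquad
d_j=r_\op^{(j)}(\eta,\lambda_0)+e_0.
\]
The sampling error in the curvature of the refit is measured by
\[
\varepsilon_*=w_0r_\Sigma^{(0)}(\bl)+\sum_{j=1}^mw_jr_\op^{(j)}(\eta,\bl)^2.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:maps}--\ref{asm:tails}, there are $c_0,C_0,C>0$, depending only on $K$, for which the following holds. Let $0<\lambda_0\le1$ and $0<\eta\le\bl\le1$. Suppose that
\begin{gather}
\lambda_j\ge C_0\{r_M^{(j)}(\eta)+e_0\},\qquad1\le j\le m,\label{eq:penalty}\\
r_\Sigma^{(0)}(\lambda_0)+\max_{1\le j\le m}(d_j+\lambda_j)+\varepsilon_*\le c_0.\label{eq:small}
\end{gather}
Then, with probability at least $1-11(m+1)\ee^{-t}$, we have $\widehat S_j=S_j$ for all $j$ and
\begin{equation}\label{eq:main}
\norm{\widehat A-A^{(0)}}_\bl^2\le C\Bigl[w_0^2r_M^{(0)}(\bl)^2+\bl\norm{A^{(0)}}_H^2+\sum_{j=1}^mw_j\{r_M^{(j)}(\eta)+q_je_0\}^2\Bigr].
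\end{equation}
\end{theorem}

Theorem~2 of \citet{llt2026} bounds the smaller quantity $\norm{\widehat A-A^{(0)}}_\Gamma^2$ by the same right side. It takes
\[
\lambda_j\ge\frac C{\alpha_j}\bigl(r_M^{(j)}(\eta)+[1+\{1+\norm{\theta^{(j)}}_{\ell^1}\}r_\op^{(j)}(\eta,\lambda_0)]e_0\bigr)
\]
with a large $C$, which implies \eqref{eq:penalty}. It also assumes \eqref{eq:small} with $\varepsilon_*$ replaced by
\begin{align*}
\varepsilon_{\rm curv}=w_0r_\Sigma^{(0)}(\bl)+\sum_{j=1}^m\Bigl(&(1+b_jw_j^{1/2})\bigl\{r_\Sigma^{(j)}(\eta)+s_j^{1/2}d_j/\kappa_j\bigr\}\\
&+w_j^{1/2}\bigl[\{1+\norm{\theta^{(j)}}_{\ell^1}+q_j\}r_\op^{(j)}(\eta,\bl)+q_j\bigr]\Bigr)^2,
\end{align*}
where $b_j>0$ is the constant in their Assumption~1(a). Since $\varepsilon_*\le\varepsilon_{\rm curv}$, Theorem~\ref{thm:main} contains their theorem.

The two conditions differ when there are many sources. If all supports are nonempty, then $\kappa_j\le C$ by \eqref{eq:population}, so $\varepsilon_{\rm curv}\ge c\,me_0^2$ whatever the source sample sizes. Condition \eqref{eq:small} asks for $e_0$ to be small, but not $me_0^2$.

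The rate \eqref{eq:headline}, which is Corollary~4 of \citet{llt2026}, follows by substitution.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{asm:maps}--\ref{asm:tails} hold, and let the eigenvalues of $\Gamma$ satisfy $\nu_k\le Kk^{-2\beta}$ with $\beta>1/2$. Take
\[
\lambda_0=(t/n_0)^{\frac{2\beta}{2\beta+1}},\qquad\eta=\bl=(t/N)^{\frac{2\beta}{2\beta+1}},\qquad\lambda_j=C'\lambda_0^{1/2},
\]
with $C'$ sufficiently large. Let $n_0\to\infty$ with $m$ fixed, $1\le t=o(n_0)$, $n_j\asymp N$ for $j\ge1$, and $t+\log p=o\{N\min(\bl^{1/\beta},\bl)\}$. Then, for all large $n_0$, with probability at least $1-11(m+1)\ee^{-t}$,
\[
\norm{\widehat A-A^{(0)}}_\bl^2\le C(\bl+\lambda_0^2).
\]
Here $C$ may also depend on $\beta$, $C'$ and the constants in $n_j\asymp N$.
\end{corollary}

Both results are proved in Appendix~\ref{app:upper}.

\subsection{Iterative refinement}\label{sec:iteration}

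Our lemmas on the sources allow any sufficiently accurate pilot. They therefore also give Theorem~5 of \citet{llt2026}; see Appendix~\ref{app:refinement}.

\begin{theorem}\label{thm:iteration}
In the setting of Corollary~\ref{cor:rate}, fix $k\ge1$. For all large $n_0$, with probability at least $1-11(m+1)\ee^{-t}$,
\[
\norm{\widehat A^{[k]}-A^{(0)}}_\Gamma^2\le C_k\Bigl\{\Bigl(\frac tN\Bigr)^{\frac{2\beta}{2\beta+1}}+\Bigl(\frac t{n_0}\Bigr)^{\frac{2^{k+1}\beta}{2\beta+1}}\Bigr\}.
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

Both proofs follow the three stages of the estimator. Table~\ref{tab:comparison} shows where they differ. The last three rows have a common explanation. The final bound needs only the value of the gradient at one point in each Lasso, and the length of each projected moment. It does not need the operators that produce these quantities to be close to their population versions.

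\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.15\textwidth}p{0.41\textwidth}p{0.36\textwidth}@{}}
\toprule
Step&\citet{llt2026}&This paper\\
\midrule
Covariances&Majorizing measures and Dirksen's bound (target); Koltchinskii--Lounici (sources)&One Gaussian vector and Fubini's theorem (Lemma~\ref{lem:quadratic})\\[3pt]
Whitening&Alignment by a polar factor, and perturbation of an operator square root&Comparison of two inner products (Lemma~\ref{lem:whitening})\\[3pt]
Calibration&Empirical eigenvalue and irrepresentable conditions, via Weyl and a Neumann series&Population conditions used directly (Lemma~\ref{lem:calibration})\\[3pt]
Projections&Two directed gaps and Kato's identity&One least-squares residual (Lemma~\ref{lem:projection})\\
\bottomrule
\end{tabular}
\caption{Tools used in addition to Bernstein's inequality.}\label{tab:comparison}
\end{table}

The estimator is unchanged, so we report no new experiments. We have not revisited the minimax lower bounds of \citet{llt2026}, which are separate results. Our argument still passes through exact support recovery, because the richness assumption refers to the true supports.

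\appendix
\bigskip
\begin{center}\Large\textbf{Appendices}\end{center}

Appendix~\ref{app:main} derives the results of Section~\ref{sec:theory} from the lemmas in Appendix~\ref{app:auxiliary}. The latter can be read first.

\section{Proofs of the main results}\label{app:main}

We work on the event $\mathcal E$ of Lemma~\ref{lem:event}, so all arguments in this appendix are deterministic.

\subsection{Upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $C_0$ large and $c_0$ small. No constant $C$ below depends on either.

\emph{Pilot.} By \eqref{eq:E1} and \eqref{eq:small}, $n_0^{-1}\sum_i\norm{TF_i^{(0)}}_V^2+\lambda_0\norm T_H^2\ge\norm T_{\lambda_0}^2/2$. Lemma~\ref{lem:ridge}, with $a=\lambda_0$, $w=1$, $X=0$ and $y=0$, gives $\norm{\widetilde A-A^{(0)}}_{\lambda_0}\le Ce_0$.

\emph{Calibration.} For source $j$, take $P=\widetilde A$ and $a=\lambda_0$ in \eqref{eq:setup}, so that $e\le Ce_0$ and $d\le Cd_j$. By \eqref{eq:penalty} and \eqref{eq:small}, Lemma~\ref{lem:calibration} applies with $\mu=\lambda_j$. Hence $\widetilde\theta^{(j)}\in\R^{S_j}$ and $\norm{\widetilde\theta^{(j)}-\theta^{(j)}}_{\ell^1}\le q_j$. Since $q_j\le Cc_0<\min(\tau_j,1)$, we get $\widehat S_j=S_j$. Lemma~\ref{lem:projection} now shows that $\widetilde\Pi_\perp^{(j)}\widehat M^{(j)}(A^{(0)}+T,\widetilde\theta^{(j)})=y_j-X_jT$, where
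\begin{gather}
\norm{y_j}\le C\{r_M^{(j)}(\eta)+q_je_0\},\label{eq:y}\\
\norm{\Psi^{(j)}T}\le4\norm{X_jT}+C\{r_\op^{(j)}(\eta,\bl)+c_0\}\norm T_\bl.\label{eq:X}
\end{gather}

\emph{Refit.} The quadratic part of \eqref{eq:refit} is
\[
Q(T)=\frac{w_0}{n_0}\sum_i\norm{TF_i^{(0)}}_V^2+\sum_{j=1}^mw_j\norm{X_jT}^2+\bl\norm T_H^2.
\]
For $\nu\ge0$ we have $\nu^2/(\nu+\eta)\ge\nu-\eta\ge\nu-\bl$. With $\gamma=1/(2K)\le1/2$, Assumption~\ref{asm:rich} therefore gives
\[
w_0\norm T_\Gamma^2+\sum_{j=1}^mw_j\norm{\Psi^{(j)}T}^2+\bl\norm T_H^2
\ge\gamma\{\norm T_\Gamma^2-\bl\norm T_H^2\}+\bl\norm T_H^2\ge\gamma\norm T_\bl^2.
\]
By \eqref{eq:E1}, \eqref{eq:X} and $\sum_jw_j\le1$, the left side is at most $32Q(T)+C(\varepsilon_*+c_0^2)\norm T_\bl^2$. Since $\varepsilon_*\le c_0$, it follows that $Q(T)\ge(\gamma/64)\norm T_\bl^2$. Apply Lemma~\ref{lem:ridge} with $a=\bl$, $w=w_0$, $X=(w_j^{1/2}X_j)_{j=1}^m$ and $y=(w_j^{1/2}y_j)_{j=1}^m$ to obtain
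\begin{equation}\label{eq:refit_bound}
\norm{\widehat A-A^{(0)}}_\bl^2\le C\Bigl\{w_0^2r_M^{(0)}(\bl)^2+\bl\norm{A^{(0)}}_H^2+\sum_{j=1}^mw_j\norm{y_j}^2\Bigr\}.
\end{equation}
Together with \eqref{eq:y}, this is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The eigenvalue bound gives $\mathcal N(a)\le\int_0^\infty(1+ax^{2\beta}/K)^{-1}\,dx\le Ca^{-1/(2\beta)}$. If $n\ge t$ and $a=(t/n)^{2\beta/(2\beta+1)}$, then $t\mathcal N(a)/n\le Ca$ and $t/n\le a$. We use this with $n=n_0$ and $n=N$. Since $w_0n_0^{-1/2}\le N^{-1/2}$ and $w_0/n_0=1/N$,
\begin{equation}\label{eq:radii}
\begin{gathered}
r_\Sigma^{(0)}(\lambda_0)+e_0\le C\lambda_0^{1/2},\\
w_0r_\Sigma^{(0)}(\bl)+w_0r_M^{(0)}(\bl)+r_\Sigma^{(j)}(\eta)+r_M^{(j)}(\eta)\le C\bl^{1/2},\qquad1\le j\le m,
\end{gathered}
\end{equation}
with $C$ independent of $C'$. As $\bl\le\lambda_0$, the growth condition gives $r_\op^{(j)}(\eta,\lambda_0)\le r_\op^{(j)}(\eta,\bl)=o(1)$. Thus \eqref{eq:penalty} holds for large $C'$, and the left side of \eqref{eq:small} tends to zero. Insert \eqref{eq:radii} and $q_je_0\le C\lambda_0$ into \eqref{eq:main}.
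\end{proof}

\subsection{Refinement bounds}\label{app:refinement}

\begin{proof}[Proof of Theorem~\ref{thm:iteration}]
Let $x_k=\norm{\widehat A^{[k]}-A^{(0)}}_\bl$. We show by induction that $x_k^2\le C_k(\bl+\lambda_0^{2^k})$ for all large $n_0$. The preceding proofs give the case $k=1$, together with $\widehat S_j=S_j$.

Assume the claim for $k$, so that $x_k=o(1)$. Take $P=\widehat A^{[k]}$ and $a=\bl$ in \eqref{eq:setup}. Then $e=x_k$ and $d=o(1)$. The last assertion of Lemma~\ref{lem:calibration}, with $\mu=C_1\{r_M^{(j)}(\eta)+x_k\}$, gives
\[
\norm{\widehat\theta^{(j)[k]}-\theta^{(j)}}_{\ell^1}\le C(\bl^{1/2}+x_k)=o(1).
\]
By Lemma~\ref{lem:projection}, the source terms of the next refit satisfy \eqref{eq:X} for large $n_0$, and $\norm{y_j}\le C(\bl^{1/2}+x_k^2)$. The derivation of \eqref{eq:refit_bound} used no property of the $X_j$ other than \eqref{eq:X}, so it applies to $\widehat A^{[k+1]}$. With \eqref{eq:radii} it gives $x_{k+1}^2\le C(\bl+x_k^4)$, which completes the induction.
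\end{proof}

\section{Auxiliary results}\label{app:auxiliary}

\subsection{Concentration}

The first lemma is the classical Bernstein inequality in a Hilbert space \citep{pinelis1986}; see also \citet[Theorem~3.3]{pinelis1994}. It is the one result that we quote without proof.

\begin{lemma}\label{lem:bernstein}
Let $\xi_1,\dots,\xi_n$ be independent copies of a centered random element $\xi$ of a Hilbert space $\mathcal X$, and let $\norm\xi_{\mathcal X}$ be $(v,b)$-Bernstein. For every $z>0$, with probability at least $1-2\ee^{-z}$,
\[
\Bigl\lVert\frac1n\sum_i\xi_i\Bigr\rVert_{\mathcal X}\le v\Bigl(\frac{2z}n\Bigr)^{1/2}+\frac{2bz}n.
\]
\end{lemma}

\begin{lemma}\label{lem:quadratic}
Let $\Xi_1,\dots,\Xi_n$ be independent copies of a random bounded operator $\Xi\succeq0$ on a Hilbert space $\mathcal X$. Suppose that, for a trace-class $\Omega\succeq0$ and all $x\in\mathcal X$,
\[
\E\inprod{\Xi x}x=\norm x_\Omega^2,\qquad\norm{\inprod{\Xi x}x^{1/2}}_{\psi_2}\le K\norm x_\Omega.
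\]
Let $a>0$ and $t\ge1$. Put $Y=n^{-1}\sum_i\Xi_i-\Omega$ and $d_*=t+\tr\{\Omega(\Omega+aI)^{-1}\}$. Then, with probability at least $1-\ee^{-t}$,
\[
\pm Y\preceq r(\Omega+aI),\qquad\text{where }r=C\{(d_*/n)^{1/2}+d_*/n\}.
\]
\end{lemma}

\begin{proof}
Multiply all operators on both sides by $(\Omega+aI)^{-1/2}$. This reduces the claim to $\pr(\norm Y_\op>r)\le\ee^{-t}$, under the extra hypotheses $\Omega\preceq I$ and $\tr\Omega\le d_*$, with $d_*\ge t$ fixed. The hypotheses survive compression to the span of the first $k$ vectors of an orthonormal basis, and the norms of the compressions of $Y$ increase to $\norm Y_\op$. We may thus assume that $\mathcal X$ is finite dimensional.

Draw $\zeta\sim N(0,I/d_*)$ independently of the sample, and consider the event
\[
\mathcal B=\bigl\{\norm\zeta_\Omega\le5,\ |\inprod{Y\zeta}\zeta|>r\bigr\}.
\]

First condition on $\zeta$, with $\norm\zeta_\Omega\le5$. For $b=25K^2$ we have $\E\exp(\inprod{\Xi\zeta}\zeta/b)\le2$, so the $k$th moment of $\inprod{\Xi\zeta}\zeta$ is at most $2\,k!\,b^k$. Its absolute deviation from the mean is therefore $(4b,2b)$-Bernstein. The scalar case of Lemma~\ref{lem:bernstein} with $z=8d_*$ shows that, for a large enough constant in $r$,
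\begin{equation}\label{eq:test_upper}
\pr(\mathcal B)\le2\ee^{-8d_*}.
\end{equation}

Next condition on a sample with $\norm Y_\op>r$. Choose a unit eigenvector $x_0$ of $Y$ whose eigenvalue $\sigma$ satisfies $|\sigma|>r$. Write $\zeta=\zeta_0x_0+\zeta'$ with $\zeta'\perp x_0$. Then $\zeta_0\sim N(0,1/d_*)$ is independent of $\zeta'$, and
\[
\inprod{Y\zeta}\zeta=\sigma\zeta_0^2+\inprod{Y\zeta'}{\zeta'}.
\]
Since $\E\norm{\zeta'}_\Omega^2\le\tr\Omega/d_*\le1$, Markov's inequality gives $\norm{\zeta'}_\Omega\le2$ with probability at least $3/4$. Fix such a $\zeta'$. Any value of the last display with $\zeta_0\in[0,1]$ differs from any value with $\zeta_0\in[2,3]$ by at least $3|\sigma|>2r$. Hence $|\inprod{Y\zeta}\zeta|>r$ throughout at least one of these two intervals. On both intervals $\norm\zeta_\Omega\le3+2$, and each has probability at least $\{d_*/(2\pi)\}^{1/2}\ee^{-9d_*/2}\ge\ee^{-9d_*/2}/3$. Consequently,
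\[
\pr(\mathcal B)\ge\tfrac14\ee^{-9d_*/2}\,\pr(\norm Y_\op>r).
\]
Comparing with \eqref{eq:test_upper} gives $\pr(\norm Y_\op>r)\le8\ee^{-7d_*/2}\le\ee^{-t}$, because $d_*\ge t\ge1$.
\end{proof}

\subsection{Joint concentration}

From here on, Assumptions~\ref{asm:maps}--\ref{asm:tails} are in force and $\lambda_0,\bl\in(0,1]$. Define $\bar O^{(j)}$, $\bar\Phi_l^{(j)}$ and $\bar M^{(j)}$ like their hatted versions, but with $Z_i^{(j)}=\{\Sigma^{(j)}+\eta I\}^{-1/2}F_i^{(j)}$ in place of $\widehat Z_i^{(j)}$. These are averages of independent terms.

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-11(m+1)\ee^{-t}$ on which, for all $a\in\{\lambda_0,\bl\}$, $T\in H$ and $1\le j\le m$,
\begin{align}
\Bigl|\frac1{n_0}\sum_i\norm{TF_i^{(0)}}_V^2-\norm T_\Gamma^2\Bigr|&\le Cr_\Sigma^{(0)}(a)\norm T_a^2,\label{eq:E1}\\
\pm\{\widehat\Sigma^{(j)}-\Sigma^{(j)}\}&\preceq Cr_\Sigma^{(j)}(\eta)\{\Sigma^{(j)}+\eta I\},\label{eq:E2}\\
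\Bigl|\frac1{n_0}\sum_i\inprod{\varepsilon_i^{(0)}}{TF_i^{(0)}}_V\Bigr|&\le Cr_M^{(0)}(a)\norm T_a,\label{eq:E3}\\
\norm{\bar M^{(j)}(A^{(0)},\theta^{(j)})}&\le Cr_M^{(j)}(\eta),\label{eq:E4}\\
\norm{\{\bar O^{(j)}-O^{(j)}\}T}+\max_l\norm{\{\bar\Phi_l^{(j)}-\Phi_l^{(j)}\}T}&\le Cr_\op^{(j)}(\eta,a)\norm T_a.\label{eq:E5}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:quadratic} gives \eqref{eq:E1} when applied on $H$ with $\inprod{\Xi T}T_H=\norm{TF^{(0)}}_V^2$. Applied on $W$ with $\Xi=F^{(j)}\otimes F^{(j)}$, it gives \eqref{eq:E2}, by the trace bound in Assumption~\ref{asm:rich}.

The other three bounds are Lemma~\ref{lem:bernstein} under parts (a)--(c) of Assumption~\ref{asm:tails}. For \eqref{eq:E3}, take $z=t$ and let $\xi$ represent the functional $T\mapsto\inprod{\varepsilon^{(0)}}{TF^{(0)}}_V$ in the Hilbert space $(H,\norm\cdot_a)$. For \eqref{eq:E4}, take $z=t$ and let $\xi$ be the tensor product of \eqref{eq:resolvent} with $Z^{(j)}$. Both elements are centered by \eqref{eq:model}. For \eqref{eq:E5}, take $z=t+\log p$, let $\xi$ be each of the $p+1$ operators in part (c), and use $\norm\cdot_\op\le\norm\cdot_\HS$.

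The failure probabilities add up to at most $6\ee^{-t}$ for the target and $\{3+4(p+1)/p\}\ee^{-t}\le11\ee^{-t}$ for each source.
\end{proof}

All remaining lemmas hold on $\mathcal E$. Because the bounds above are uniform in $T$, they may be applied to operators that depend on the data.

\subsection{Ridge fits}

\begin{lemma}\label{lem:ridge}
Let $a\in\{\lambda_0,\bl\}$ and $w,\gamma\in(0,1]$. Let $X$ be a bounded operator from $H$ to a Hilbert space $\mathcal Y$, and let $y\in\mathcal Y$. Suppose that
\[
Q(T):=\frac w{n_0}\sum_i\norm{TF_i^{(0)}}_V^2+\norm{XT}_{\mathcal Y}^2+a\norm T_H^2\ge\gamma\norm T_a^2,\qquad T\in H.
\]
Then the minimizer $\Delta$ of $T\mapsto w\mathcal L(A^{(0)}+T)+\norm{y-XT}_{\mathcal Y}^2+a\norm{A^{(0)}+T}_H^2$ satisfies
\[
\norm\Delta_a\le\frac C\gamma\bigl\{wr_M^{(0)}(a)+\norm y_{\mathcal Y}+a^{1/2}\norm{A^{(0)}}_H\bigr\}.
\]
\end{lemma}

\begin{proof}
At $\Delta$, the derivative of the objective in the direction $\Delta$ vanishes. By \eqref{eq:E3} and the Cauchy--Schwarz inequality,
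\begin{align*}
Q(\Delta)&=\frac w{n_0}\sum_i\inprod{\varepsilon_i^{(0)}}{\Delta F_i^{(0)}}_V+\inprod y{X\Delta}_{\mathcal Y}-a\inprod{A^{(0)}}\Delta_H\\
&\le\bigl\{C\gamma^{-1/2}wr_M^{(0)}(a)+\norm y_{\mathcal Y}+a^{1/2}\norm{A^{(0)}}_H\bigr\}Q(\Delta)^{1/2}.
\end{align*}
It remains to use $\norm\Delta_a\le\gamma^{-1/2}Q(\Delta)^{1/2}$.
\end{proof}

\subsection{Whitening}

For the rest of the appendix, fix a source and drop its index $j$. Thus $\theta$ is its true coefficient vector, $S$ is the support of $\theta$, and $r_M=r_M^{(j)}(\eta)$. Fix also $a\in\{\lambda_0,\bl\}$ and a pilot $P\in H$, and put
\begin{equation}\label{eq:setup}
e=\norm{P-A^{(0)}}_a,\qquad d=r_\op(\eta,a)+e,\qquad\bar g_l=\bar\Phi_lP.
\end{equation}
Below, $c_1\in(0,1]$ is sufficiently small and $C_1$ is sufficiently large, both depending only on $K$.

\begin{lemma}\label{lem:whitening}
Let $d\le c_1$. There is a linear map $J$ on $V\otimes W$ with $\widehat O=J\bar O$, $\widehat\Phi_l=J\bar\Phi_l$ and $\widehat M=J\bar M$ such that, for all $x,x'\in V\otimes W$,
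\begin{equation}\label{eq:J}
|\inprod{Jx}{Jx'}-\inprod x{x'}|\le Cd\norm x\norm{x'},\qquad\tfrac12\norm x\le\norm{Jx}\le2\norm x.
\end{equation}
Moreover,
\begin{equation}\label{eq:hat}
\norm{\widehat M(A^{(0)},\theta)}\le Cr_M,\qquad
\norm{\widehat OT}+\max_l\norm{\widehat\Phi_lT}\le C\norm T_a,\qquad
\max_l\norm{\bar g_l-g_l}\le Cd.
\end{equation}
\end{lemma}

\begin{proof}
We have $\widehat Z_i=RZ_i$ with $R=(\widehat\Sigma+\eta I)^{-1/2}(\Sigma+\eta I)^{1/2}$. Set $Jx=xR^*$, so that $J(v\otimes Z_i)=v\otimes\widehat Z_i$ and $\inprod{Jx}{Jx'}=\inprod{xR^*R}{x'}$. By \eqref{eq:E2} and $r_\Sigma(\eta)\le d$, the self-adjoint operator
\[
(R^*R)^{-1}=(\Sigma+\eta I)^{-1/2}(\widehat\Sigma+\eta I)(\Sigma+\eta I)^{-1/2}
\]
has its spectrum in $[1-Cd,1+Cd]$. For small $c_1$ this gives $\norm{R^*R-I}_\op\le2Cd$, and \eqref{eq:J} follows.

The first bound in \eqref{eq:hat} follows from \eqref{eq:E4} and \eqref{eq:J}. By \eqref{eq:population} and \eqref{eq:E5}, $\norm{\bar OT}+\max_l\norm{\bar\Phi_lT}\le C\norm T_a$, which gives the second. For the third, apply the same bounds to $\bar g_l-g_l=\bar\Phi_l(P-A^{(0)})+(\bar\Phi_l-\Phi_l)A^{(0)}$.
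\end{proof}

\subsection{Calibration}

\begin{lemma}\label{lem:calibration}
Let $d\le c_1$ and $\mu\ge C_1(r_M+e)$. Every minimizer $\vartheta$ of $\norm{\widehat M(P,\vartheta)}^2+\mu\norm\vartheta_{\ell^1}$ over $\R^p$ lies in $\R^S$ and satisfies $\norm{\vartheta-\theta}_{\ell^1}\le s\mu/\kappa^2$. The same bound holds for every minimizer of $\norm{\widehat M(P,\vartheta)}^2$ over $\R^S$.
\end{lemma}

\begin{proof}
Put $f(h)=\norm{\widehat M(P,\theta+h)}^2=\norm{\widehat M(P,\theta)+h\cdot J\bar g}^2$. Since
\[
\widehat M(P,\theta)=\widehat M(A^{(0)},\theta)-(\widehat O-\theta\cdot\widehat\Phi)(P-A^{(0)}),
\]
\eqref{eq:hat} gives $\norm{\widehat M(P,\theta)}\le C(r_M+e)$. By \eqref{eq:population}, \eqref{eq:J} and \eqref{eq:hat}, we also have $\norm{J\bar g_l}\le C$ and $|\inprod{J\bar g_k}{J\bar g_l}-G_{kl}|\le Cd$. Therefore
\begin{equation}\label{eq:gradient}
\tfrac12\nabla f(h)=Gh+\xi(h),\qquad\norm{\xi(h)}_{\ell^\infty}\le C(r_M+e)+Cd\norm h_{\ell^1}.
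\end{equation}

Let $h$ minimize either $f$ or $f_\mu=f+\mu\norm{\theta+\cdot\,}_{\ell^1}$ over $\R^S$. Write $\xi=\xi(h)$ and $\omega=\norm{(Gh)_S}_{\ell^\infty}$. In both cases optimality gives $|\partial_lf(h)|\le\mu$ for $l\in S$, so
\begin{equation}\label{eq:omega}
\omega\le\mu/2+\norm\xi_{\ell^\infty}.
\end{equation}
By Assumption~\ref{asm:sparse}, $\kappa^2\norm h_{\ell^1}^2\le s\,h^\top Gh\le s\omega\norm h_{\ell^1}$, and hence $\norm h_{\ell^1}\le s\omega/\kappa^2\le C\omega$. For $C_1$ large and $c_1$ small, \eqref{eq:gradient} now gives $\norm\xi_{\ell^\infty}\le\alpha(\mu+\omega)/8$. Inserting this in \eqref{eq:omega} yields $\omega\le\mu$. Thus
\[
\norm h_{\ell^1}\le s\mu/\kappa^2,\qquad\norm\xi_{\ell^\infty}\le\alpha\mu/4.
\]

It remains to show that all global minimizers of $f_\mu$ lie in $\R^S$. Let $h$ minimize $f_\mu$ over $\R^S$; such an $h$ exists because $f_\mu$ is coercive. Assumption~\ref{asm:sparse} gives $\norm{(Gh)_{S^\complement}}_{\ell^\infty}\le(1-\alpha)\omega$. So, for $l\notin S$,
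\[
|\partial_lf(h)|\le2(1-\alpha)\Bigl(\frac\mu2+\frac{\alpha\mu}4\Bigr)+\frac{\alpha\mu}2=\mu-\frac{\alpha^2\mu}2.
\]
For any $h'\in\R^p$, convexity of $f$ gives
\[
f_\mu(h')-f_\mu(h)\ge\sum_{l=1}^p\bigl\{\partial_lf(h)(h_l'-h_l)+\mu|\theta_l+h_l'|-\mu|\theta_l+h_l|\bigr\}\ge\frac{\alpha^2\mu}2\norm{h'_{S^\complement}}_{\ell^1},
\]
because the terms with $l\in S$ are nonnegative by the optimality of $h$. Every global minimizer thus lies in $\R^S$, where the previous bound applies to it. The argument includes the case $S=\varnothing$, in which $h=0$ and $\omega=0$.
\end{proof}

\subsection{Projections}

\begin{lemma}\label{lem:projection}
Let $d\le c_1$, and let $\vartheta\in\R^S$ satisfy $\norm{\vartheta-\theta}_{\ell^1}\le q\le1$. Let $\widehat\Pi$ project orthogonally onto the span of $\widehat\Phi_lP$, $l\in S$. Then $\widehat\Pi_\perp\widehat M(A^{(0)}+T,\vartheta)=y-XT$ for all $T\in H$, where $X$ is bounded and linear, and
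\[
\norm y\le C(r_M+qe),\qquad
\norm{\Psi T}\le4\norm{XT}+C\{r_\op(\eta,\bl)+q+d\}\norm T_\bl.
\]
\end{lemma}

\begin{proof}
Put $B=O-\theta\cdot\Phi$ and $\bar B=\bar O-\vartheta\cdot\bar\Phi$. The identity holds with $y=\widehat\Pi_\perp\widehat M(A^{(0)},\vartheta)$ and $X=\widehat\Pi_\perp J\bar B$. Since $\widehat\Pi_\perp$ annihilates $(\vartheta-\theta)\cdot\widehat\Phi P$,
\[
y=\widehat\Pi_\perp\bigl\{\widehat M(A^{(0)},\theta)+(\vartheta-\theta)\cdot\widehat\Phi(A^{(0)}-P)\bigr\}.
\]
This is the cancellation of \citet{llt2026}, and with \eqref{eq:hat} it proves the first bound.

For the second, fix $T$. The range of $\widehat\Pi$ is spanned by $J\bar g_l$, $l\in S$, so $XT=J(\bar BT-u\cdot\bar g)$ for some $u\in\R^S$. Form the population residual with the same coefficients,
\[
x=BT-u\cdot g.
\]
Then $\Psi T=\Pi_\perp x$, so it suffices to bound $\norm x$. By \eqref{eq:J} and \eqref{eq:hat},
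\[
\norm x\le2\norm{XT}+\norm{(\bar B-B)T}+Cd\norm u_{\ell^1}.
\]
We have $\bar B-B=(\bar O-O)-\vartheta\cdot(\bar\Phi-\Phi)-(\vartheta-\theta)\cdot\Phi$. By \eqref{eq:population} and by \eqref{eq:E5} at level $\bl$, the middle term is therefore at most $C\{r_\op(\eta,\bl)+q\}\norm T_\bl$. For the last term, Assumption~\ref{asm:sparse} and \eqref{eq:population} give
\[
\norm u_{\ell^1}\le\frac{s^{1/2}}\kappa\norm{u\cdot g}=\frac{s^{1/2}}\kappa\norm{BT-x}\le C\{\norm T_\Gamma+\norm x\}.
\]
For small $c_1$, the resulting term $Cd\norm x$ is at most $\norm x/2$. Moving it to the left side completes the proof.
\end{proof}

\end{document}
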